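# Communication-efficient distributed learning with any fraction of Byzantine machines: minimax statistical guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Chang, Xu and Lv (2021) showed that surrogate likelihood learning converges linearly when fewer than half of the workers are Byzantine. We keep their contraction factor, allow every Byzantine fraction $\alpha<1$, and determine the optimal statistical error. Suppose that a trusted master and $m$ workers hold $n$ observations each, that the parameter has dimension $p$, and that only a fraction $\gamma=1-\alpha\le1/2$ of the workers is normal. If the Byzantine workers cannot read the normal data, the minimax squared error has order $\min\{p,\ \log(1/\gamma)+p/(\gamma m)\}/n$ for $n\gtrsim p$. The upper bound needs only bounded gradient variance. If they can read the data of the normal workers, $\gamma m$ is replaced by $\gamma^2m$, and this loss is unavoidable when $p$ and $m$ grow proportionally. If they can also read the data of the master, the workers cannot improve the rate at all.

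## 1 Introduction

When a data set is spread over many devices, exchanging messages often costs more than local computation. The communication-efficient surrogate likelihood (CSL) method of Jordan et al. (2019) and Wang et al. (2017) is designed for this situation. A master machine corrects its own empirical loss by gradients collected from the workers, and minimizes the result. A few rounds then give the accuracy of a centralized estimator (Fan et al., 2023).

Some workers may be Byzantine, meaning that their messages are arbitrary. Zhou et al. (2021) combined CSL with the robust gradient estimates of Yin et al. (2018). Their main result, Theorem 3.1 of that paper, states that
$$
\|\theta_{t+1}-\hat\theta\|\le\frac\delta\rho\|\theta_t-\hat\theta\|+\frac2\rho\Delta_{nm\alpha},\qquad
\Delta_{nm\alpha}=\tilde{\mathcal O}\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac p{nm}}+\frac1n\Big). \tag{1.1}
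$$
Here $\hat\theta$ is the centralized estimator, $\rho$ measures strong convexity, and $\delta$ measures the error of the master's Hessian. The theorem needs $\alpha\le1/2-\varepsilon$ and $m\gtrsim p\log(nm)$, and its constant diverges as $\varepsilon\to0$. Moreover, the underlying bound of Yin et al. scales with the trace of the gradient covariance, which can hide a factor $\sqrt p$ (Zhu et al., 2023).

Later work improved the efficiency of the aggregation (Tu et al., 2021) and its dependence on the dimension (Zhu et al., 2023). There are also sparse versions (Wang et al., 2026) and accelerated versions (Gaucher et al., 2026). All of these assume a normal majority.

The master in CSL holds clean data, so a normal majority is not obviously necessary. Cao and Lai (2019) and Cao et al. (2021) use clean data to withstand any number of attackers, but their guarantees have the order $\sqrt{p/n}$ that the master achieves alone. The closest results come from the semi-verified model of Charikar et al. (2017), which Zhao and Wan (2023) applied to distributed gradient descent. With enough workers, those bounds are free of the dimension, but they are polynomial in $1/\gamma$, where $\gamma=1-\alpha$. For Gaussian means, Diakonikolas et al. (2018) showed that a short list of candidates can reach error $\sqrt{\log(1/\gamma)}$ from $p\cdot\mathrm{poly}(1/\gamma)$ points. We know of no earlier result giving the optimal joint dependence on $\gamma$, $m$ and $p$.

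We extend (1.1) to every $\alpha<1$ and every $m$. Suppose that the Byzantine workers know the algorithm and the distribution and collude, but cannot read the normal data. Under bounded third moments, we prove that the minimax error has order
$$
\min\Bigg\{\sqrt{\frac pn},\ \ \alpha\sqrt{\frac{\log(e/\gamma)}n}+\sqrt{\frac p{\gamma mn}}+\Big(\frac\alpha n\Big)^{2/3}\Bigg\}, \tag{1.2}
$$
with no hidden logarithms. In particular, the rate does not break down at $\alpha=1/2$. The term $\sqrt{p/(\gamma mn)}$ is the error of an oracle that knows which workers are normal. For $\alpha\ge1/2$, the answer depends on what the attackers can read:

| Normal data visible to the attackers | $n\times$ minimax squared error |
|---|---|
| None | $\min\{p,\ \log(1/\gamma)+p/(\gamma m)\}$ |
| Those of the workers | $\min\{p,\ \log(1/\gamma)+p/(\gamma^2m)\}$ |
| Those of the workers and the master | $p$ |

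The lower bound in the second row is proved for large $m$, with $\alpha$ fixed and $p/m$ bounded. All the other bounds are non-asymptotic.

In our method the workers vote on directions in which to correct a gradient estimate, and the master tests the winners on held-out data. The difficulty is that a list of $1/\gamma$ winners can overfit the normal workers. We avoid this by drawing the list with the private set cover algorithm of Gupta et al. (2010). Controlling overfitting through likelihood ratios and short descriptions is an idea from adaptive data analysis (Dwork et al., 2015). Estimating a mean by successive directional steps follows Cherapanamjeri et al. (2019).

Our guarantees concern accuracy and communication. The aggregation at the master takes time exponential in $p$, and it needs upper bounds on $\alpha$ and on the gradient moments.

Section 2 sets up the problem. Section 3 gives the main algorithm and theorem. Section 4 treats attackers who read normal data, and Section 5 establishes optimality. Proofs are in Appendix A.

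**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $B(c,r)$ for a closed ball. The letters $C,C_1,C_2$ and the symbols $\lesssim,\gtrsim,\asymp$ involve absolute constants only, while $C_\varepsilon$ depends only on $\varepsilon$. We fix a $1/4$-net $\mathcal V$ of the unit sphere of $\mathbb R^p$ with $|\mathcal V|\le9^p$. Thus $\max_{v\in\mathcal V}\langle v,y\rangle\ge\frac{31}{32}\|y\|$ for all $y$. The map $Q_\eta$ rounds to the nearest point of $(2\eta/\sqrt p)\mathbb Z^p$, so $\|Q_\eta(y)-y\|\le\eta$.

## 2 Problem Formulation

Machine 1 is the master, and machines $2,\dots,m+1$ are workers. Each machine has $n$ observations, all drawn independently from a distribution $\mathcal D$. Let $\Theta\subset\mathbb R^p$ be convex and compact. Let $g$ be a continuous convex penalty, possibly non-smooth. The loss $\ell(\cdot;z)$ and the risk $F(\theta)=\mathbb E\,\ell(\theta;z)$ are convex and twice continuously differentiable, with $\nabla F=\mathbb E\nabla\ell$. The target is
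$$\theta^*\in\operatorname*{argmin}_{\theta\in\Theta}\{F(\theta)+g(\theta)\}.$$
Under strong convexity, the centralized estimator in (1.1) lies within $\mathcal O_p(\sqrt{p/(nm)})$ of $\theta^*$. The choice between these two targets therefore does not affect our rates.

The master is normal. An unknown set of at most $\alpha m$ workers, fixed before the data are drawn, is Byzantine. We assume that $m_0=\gamma m$ is a positive integer. The Byzantine workers know $\mathcal D$ and the algorithm, and they act jointly. We distinguish three kinds of adversary.

- A **blind** adversary sees its own data, all messages of earlier rounds, and the current broadcast.
- An **informed** adversary also sees the data and current replies of all workers.
- An **omniscient** adversary also sees the master's data.

The master's random choices are private. The master divides its sample into a first half and a *holdout* of size $\lfloor n/2\rfloor$. Let $f_1$ be the empirical loss of the first half. Our proofs allow any convex, twice continuously differentiable function built from that half. Given an estimate $h_t$ of $\nabla F(\theta_t)$, the CSL update is
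$$
\theta_{t+1}=\operatorname*{argmin}_{\theta\in\Theta}\big\{f_1(\theta)-\langle\nabla f_1(\theta_t)-h_t,\theta\rangle+g(\theta)\big\}. \tag{2.1}
$$
The holdout is kept out of $f_1$ because broadcasting (2.1) reveals information about the data in $f_1$.

## 3 CSL distributed learning with any fraction of Byzantine machines

### 3.1 Verified CSL distributed algorithm

The aggregation rule is built in three steps.

**Definition 3.1** (Directional median). Split $n'$ vectors into $J$ blocks of size $\lfloor n'/J\rfloor$, with block means $\bar g_1,\dots,\bar g_J$. Their directional median is the function $y(v)=\operatorname{med}_j\langle v,\bar g_j\rangle$.

**Definition 3.2** (Randomized cover). Let $\kappa\ge1$ and $K=\lceil4/\gamma\rceil$. Suppose that each worker $k$ *approves* a set $A_k\subset\mathcal V$. Initially all workers are active. For $j=1,\dots,K$:

1. Let $N_j(v)$ be the number of active workers that approve $v$.
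2. Draw $v_j\in\mathcal V$ with probability proportional to $\exp\{64\kappa N_j(v)\}$.
3. Deactivate every worker that approves $v_j$.

The cover is the sequence $(v_1,\dots,v_K)$.

**Definition 3.3** (Verified aggregation). The inputs are $\kappa$, a scale $V$, a directional median $y_k$ from each worker, and $n'$ gradients held by the master. For a sufficiently large absolute constant $C_1$, put
$$I=\lceil10\log(1+p/\kappa)\rceil,\qquad R_i=(20/19)^i\,C_1V\sqrt{\kappa/n'}.$$
The master applies the mean estimator of Lugosi and Mendelson (2019), at confidence $1-e^{-4\kappa}$, to $\lfloor n'/2\rfloor$ of its gradients. Call the result $c_I$. From the remaining gradients it forms disjoint groups $i=1,\dots,I$ of sizes $\lfloor n'(i^{-2}+I^{-1})/8\rfloor$. Let $y^{(i)}$ be the directional median of group $i$ with $\lceil48i\kappa\rceil$ blocks. For $i=I,\dots,1$:

1. Set $c=Q_{R_i/19}(c_i)$.
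2. Draw a randomized cover for the sets $A_k=\{v\in\mathcal V:\ y_k(v)-\langle v,c\rangle\ge0.8R_i\}$.
3. If some $v_j$ in the cover has $y^{(i)}(v_j)-\langle v_j,c\rangle\ge0.7R_i$, take the first such $v_j$ and set $c_{i-1}=c+0.65R_iv_j$. Otherwise set $c_{i-1}=c$.

The output is $c_0$. All these steps run on the master and use no further communication.

> **Algorithm 1** (Verified CSL).
>
> **Input:** $T$, $\kappa$, $\gamma$, $V$, and a point $\theta_0\in\Theta$ that depends only on the master's first half.
>
> For $0\le t<T$, put $\kappa_t=\kappa+2\log(T-t)$ and $n_t=\lfloor\frac n8\{(T-t)^{-3/2}+T^{-1}\}\rfloor$. Take disjoint parts of sizes $n_0,\dots,n_{T-1}$ from each worker's sample and from the holdout.
>
> **For** $t=0,\dots,T-1$:
>
> 1. The master broadcasts $\theta_t$.
> 2. Each normal worker evaluates the gradients at $\theta_t$ on its part $t$ and sends $J$ block means. In **Option I**, $J=\lceil2560\kappa_t\rceil$. In **Option II**, $J=1$.
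> 3. The master computes $h_t$ by verified aggregation, using $\kappa_t$ and the gradients at $\theta_t$ on part $t$ of the holdout.
> 4. The master computes $\theta_{t+1}$ by (2.1).
>
> **Output:** $\theta_T$.

Missing or malformed replies are replaced by zeros. The analysis uses the following conditions.

**Assumption 3.1** (Strong convexity and homogeneity). On $\Theta$, the function $f_1+g$ is $\rho$-strongly convex and $\|\nabla^2f_1-\nabla^2F\|\le\delta<\rho$.

**Assumption 3.2** (Bounded variance). $\operatorname{Cov}(\nabla\ell(\theta;z))\preceq V^2\mathbf I$ for all $\theta\in\Theta$.

**Assumption 3.3** (Sub-exponential gradients). For all $\theta\in\Theta$ and all unit $v$,
$$\mathbb E\exp\{|\langle v,\nabla\ell(\theta;z)-\nabla F(\theta)\rangle|/V\}\le2.$$

Assumption 3.1 contains the two properties of $f_1$ that the proof of (1.1) uses on a ball around $\hat\theta$. When it holds only on an event, our conclusions hold on that event, up to the stated failure probabilities.

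**Theorem 3.1.** *Let $\alpha<1$ be arbitrary and let the adversary be blind. Suppose that Assumptions 3.1 and 3.2 hold, and for Option II also Assumption 3.3. For $x>0$, set*
$$\kappa=\log\frac e\gamma+\frac p{\gamma m}+x,$$
*and suppose that*
$$n\ge CT(\kappa+\log T)\log^2(e+p/\kappa). \tag{3.1}$$
*Then, with probability at least $1-2e^{-x}$, Algorithm 1 satisfies*
$$\|\theta_{t+1}-\theta^*\|\le\frac\delta\rho\|\theta_t-\theta^*\|+\frac{\Delta_t}\rho,\qquad\Delta_t=C_1V\sqrt{\kappa_t/n_t},$$
*for all $t<T$. Consequently,*
$$
\|\theta_T-\theta^*\|\le\Big(\frac\delta\rho\Big)^T\|\theta_0-\theta^*\|+\frac{CV\rho}{(\rho-\delta)^2}\Bigg(\sqrt{\frac{\log(e/\gamma)+x}n}+\sqrt{\frac p{\gamma mn}}\Bigg). \tag{3.2}
$$

The contraction factor is that of (1.1), however large $\alpha$ is. There is no condition on $m$ or on the skewness. Condition (3.1) ensures that the sample can be split, and it holds when $n\gtrsim T\log(eT)(p+\kappa)$.

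In Option II a worker sends one gradient per round. In Option I it sends $\mathcal O(\kappa_t)$ gradients, which is logarithmic in $T/\gamma$ when $\gamma m\ge p$ and $x$ is fixed. In return, Option I achieves the dependence $\sqrt{\log(e/\gamma)}$ with only two moments.

### 3.2 Specific example: generalized linear models

Consider a correctly specified generalized linear model with covariate $X$, response $Y$ and loss $b(X^\top\theta)-YX^\top\theta$. Suppose that $X$ is sub-Gaussian, that $b''$ and $b'''$ are bounded, and that $F$ is strongly convex on a ball $\Theta$ containing the true parameter. In this example, constants may depend on these bounds and on the radius.

Each directional derivative of the loss is a product of two sub-Gaussian variables. Hence Assumptions 3.2 and 3.3 hold with $V=\mathcal O(1)$. For $n\gg p\log n$, the Hessian bound of Fan et al. (2023), as used in Section 3.2 of Zhou et al. (2021), gives $\delta/\rho=\mathcal O_p(\sqrt{p\log n/n})$. The minimizer $\theta_0$ of $f_1+g$ has error $\mathcal O_p(\sqrt{p/n})$. For fixed $T$, a fixed confidence level and $\kappa\le p$, the bound (3.2) therefore has order
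$$\Big(\frac{p\log n}n\Big)^{T/2}\sqrt{\frac pn}+\sqrt{\frac{\log(e/\gamma)}n}+\sqrt{\frac p{\gamma mn}}.$$

For instance, let $m=100p$ and $n\ge p^2\log n$, and let 99% of the workers be Byzantine. One round with one gradient per worker reduces the error from order $\sqrt{p/n}$ to order $1/\sqrt n$.

## 4 CSL distributed learning against adversaries that read the data

### 4.1 Rounded CSL distributed algorithm

An adversary that reads the workers' samples can steer $\theta_t$ toward points where their gradients are atypical. We limit this freedom by rounding each broadcast.

> **Algorithm 2** (Rounded CSL).
>
> **Input:** those of Algorithm 1, together with $\delta$, $\rho$, a number $\varepsilon\in(0,1/4]$, and a deterministic bound $r_0\ge\|\theta_0-\theta^*\|$.
>
> Run Algorithm 1, but in round $t$ replace $\theta_t$ throughout by $\bar\theta_t$, the projection of $Q_{\varepsilon r_t}(\theta_t)$ onto $\Theta$. The radii are
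> $$r_{t+1}=\omega r_t+\Delta_t/\rho,\qquad\omega=(1+\varepsilon)\delta/\rho,$$
> with $\Delta_t$ as specified below.

**Theorem 4.1.** *Let $\alpha<1$ and let the adversary be informed. Take the other hypotheses and the formula for $\Delta_t$ from Theorem 3.1, now with*
$$\kappa=\log\frac e\gamma+\frac{p\log(4/\varepsilon)}{\gamma^2m}+x.$$
*With probability at least $1-2e^{-x}$, Algorithm 2 satisfies $\|\theta_t-\theta^*\|\le r_t$ for all $t\le T$. If $\omega<1$, then*
$$r_T\le\omega^Tr_0+\frac{CV}{\rho(1-\omega)^2}\sqrt{\frac\kappa n}.$$

### 4.2 Statistical analysis for a Byzantine minority

The preceding bounds never fall below $1/\sqrt n$. A smaller error is possible when $\alpha$ is small and $m\gg p$. For this range we use a known type of estimator, a smooth M-estimator of the local means (Minsker, 2018). We include its analysis to complete (1.2).

**Assumption 4.1** (Third moments). For all $\theta\in\Theta$ and all unit $v$, $\mathbb E|\langle v,\nabla\ell(\theta;z)-\nabla F(\theta)\rangle|^3\le SV^3$.

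**Option III** uses no sample splitting and no holdout. Each worker sends one vector $g_k$, which for a normal worker is its full-sample gradient at $\bar\theta_t$. Given numbers $x_t>0$, put
$$\xi_t=x_t+p\log\frac{72}\varepsilon,\qquad\alpha_t=\alpha+\frac{\xi_t}m,\qquad\lambda_t=V\max\Big\{\frac1{\sqrt n},\Big(\frac{2S}{\varepsilon n^2\alpha_t}\Big)^{1/3}\Big\}.$$
For $v\in\mathcal V$, let $a(v)$ be the root in $a$ of $\sum_k\tanh\{(a-\langle v,g_k\rangle)/\lambda_t\}=0$. The master takes $h_t$ to be a minimizer over $h$ of $\max_{v\in\mathcal V}|\langle v,h\rangle-a(v)|$.

**Theorem 4.2.** *Let the adversary be omniscient, and suppose that Assumptions 3.1, 3.2 and 4.1 hold. Assume $\alpha\le1/2-\varepsilon$ and $m\ge32\max_t\xi_t/\varepsilon^2$. Set*
$$\Delta_t=C_\varepsilon V\Big\{\frac\alpha{\sqrt n}+\sqrt{\frac{\xi_t}{nm}}+S^{1/3}\Big(\frac{\alpha_t}n\Big)^{2/3}\Big\}.$$
*With probability at least $1-\sum_te^{-x_t}$, Algorithm 2 with Option III satisfies $\|\theta_t-\theta^*\|\le r_t$ for all $t\le T$.*

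The last term in the braces is at most $\alpha_t/\sqrt n+S/n$. Unlike the term $1/n$ in (1.1), it vanishes as $\alpha\to0$ and $m\to\infty$. Note that Assumptions 3.3 and 4.1 concern all directions, whereas their counterparts in Zhou et al. (2021) concern coordinates.

## 5 Minimax optimality

Consider all problems in which $\Theta$ is the unit ball, $\frac12\mathbf I\preceq\nabla^2F\preceq\frac32\mathbf I$, and Assumption 4.1 holds with $V=S=1$. This implies Assumption 3.2. A protocol may depend on $\ell$, $g$ and $\alpha$, and may use unlimited communication and computation.

Let $\mathcal R$ be the infimum of those $r$ for which, given any $\ell$ and $g$, some protocol has error at most $r$ with probability at least $0.9$. This must hold for every admissible $\mathcal D$ and every adversary of the given kind. Put
$$\psi=\alpha^2\log(e/\gamma)+\alpha^{4/3}n^{-1/3}.$$

**Theorem 5.1.** *Let $n\ge Cp$.*

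*(i) For blind adversaries, all $m$ and all $\alpha<1$,*
$$n\mathcal R^2\asymp\min\{p,\ \psi+p/(\gamma m)\}.$$

*(ii) For informed adversaries, all $m$ and all $\alpha<1$,*
$$n\mathcal R^2\lesssim\min\{p,\ \psi+p/(\gamma^2m)\}.$$
*For every $\alpha$ and $\zeta>0$ there is $m_*(\alpha,\zeta)$ such that the reverse inequality holds, with an absolute constant, whenever $m\ge m_*$ and $p\le\zeta m$.*

*(iii) For omniscient adversaries and $\alpha\ge1/2$, $n\mathcal R^2\asymp p$.*

Part (iii) shows that some secrecy is necessary to benefit from the workers once $\alpha\ge1/2$. Parts (i) and (ii) show that the gap between Theorems 3.1 and 4.1 is inherent, even for a Gaussian mean. Canonne et al. (2023) proved a separation of this kind, between oblivious and adaptive contamination, for mean testing. Our construction uses the spectrum of a product of complete graphs, as in Alon et al. (2004). The exact rate against informed adversaries outside the range in (ii) remains open.

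## Appendix A

### A.1 Preliminaries

In (P1) and (P2), we have $n'$ i.i.d. vectors with mean $\mu$ and covariance at most $V^2\mathbf I$, and $u\ge1$.

**(P1)** With $J=\lceil8u\rceil\le n'$ blocks, every fixed unit $v$ satisfies
$$\mathbb P\big(|y(v)-\langle v,\mu\rangle|>CV\sqrt{u/n'}\big)\le e^{-u}.$$
Indeed, Chebyshev's inequality shows that a block mean deviates by more than $2V\sqrt{2J/n'}$ along $v$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-J/8}$. Under the tail condition of Assumption 3.3, Bernstein's inequality gives the same bound with $J=1$ when $u\le n'$.

**(P2)** If $n'\ge Cu$, the estimator of Lugosi and Mendelson (2019, Theorem 1) at confidence $1-e^{-u}$ has error at most $CV\sqrt{(p+u)/n'}$ with that probability.

**(P3)** The image under $Q_\eta$ of a ball of radius $r$ has at most $\{\sqrt{2\pi e}\,(1+r/(2\eta))\}^p$ points. To see this, note that their lattice cells lie in the concentric ball of radius $r+2\eta$. Now compare volumes, using that the unit ball has volume at most $(2\pi e/p)^{p/2}$.

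**Lemma A.1.** *Under Assumption 3.1, the update (2.1) satisfies*
$$\rho\|\theta_{t+1}-\theta^*\|\le\delta\|\theta_t-\theta^*\|+\|h_t-\nabla F(\theta_t)\|.$$

*Proof.* Let $M(w)$ minimize $f_1+g-\langle w,\cdot\rangle$ on $\Theta$. By strong convexity, $M$ is $1/\rho$-Lipschitz. The optimality of $\theta^*$ gives
$$\langle\nabla F(\theta^*),\theta-\theta^*\rangle+g(\theta)-g(\theta^*)\ge0\quad\text{for all }\theta\in\Theta.$$
Since $f_1$ is convex, it follows that $\theta^*=M(\nabla f_1(\theta^*)-\nabla F(\theta^*))$. Also $\theta_{t+1}=M(\nabla f_1(\theta_t)-h_t)$. The claim follows because $\nabla f_1-\nabla F$ is $\delta$-Lipschitz on $\Theta$. ∎

### A.2 Proof of Theorem 3.1

Fix a set $\mathcal H$ of exactly $m_0$ normal workers. In the next two lemmas we assume $\kappa\ge\log(e/\gamma)+p/m_0$. This gives
$$\kappa\ge1,\qquad p\le\kappa m_0,\qquad K\le5/\gamma\le e^{2\kappa}.$$

**Lemma A.2.** *Suppose that the sets $A_k$, $k\in\mathcal H$, are independent, and that the other approval sets are deterministic. Let $v^*\in\mathcal V$ and $\mathcal W\subset\mathcal V$ be fixed. Suppose that for all $k\in\mathcal H$ and $v\in\mathcal W$,*
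$$\mathbb P(v^*\notin A_k)\le e^{-320\kappa},\qquad\mathbb P(v\in A_k)\le e^{-320\kappa}.$$
*Then the randomized cover lies in $\mathcal W^K$ with probability at most $3e^{-11\kappa m_0}$.*

*Proof.* Define the following events.

- $E$: at least $m_0/4$ workers in $\mathcal H$ do not approve $v^*$.
- $G_{\mathbf v}$, for fixed $\mathbf v\in\mathcal W^K$: at least $m_0/4$ workers in $\mathcal H$ approve some entry of $\mathbf v$.
- $E'$: for some $j$, $N_j(v_j)\le\max_vN_j(v)-m_0/4$.

A union bound over subsets of $\mathcal H$ gives
$$\max\{\mathbb P(E),\mathbb P(G_{\mathbf v})\}\le2^{m_0}(Ke^{-320\kappa})^{m_0/4}\le e^{-78\kappa m_0}. \tag{A.1}$$
Whatever the approval sets are, the sampling rule gives
$$\mathbb P(E'\mid A_2,\dots,A_{m+1})\le K9^pe^{-16\kappa m_0}\le e^{-11\kappa m_0}. \tag{A.2}$$

Suppose that the cover $\mathbf v$ lies in $\mathcal W^K$ and that none of $E$, $G_{\mathbf v}$, $E'$ occurs. Then $N_j(v^*)>m_0/2$ for every $j$, and hence $N_j(v_j)>m_0/4$. More than $Km_0/4\ge m$ workers are deactivated, which is impossible. Therefore
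$$\text{a cover }\mathbf v\in\mathcal W^K\text{ forces one of }E,\ G_{\mathbf v},\ E'. \tag{A.3}$$

It remains to control $G_{\mathbf v}$ for the random cover. Fix a sequence $\mathbf v$. Along it, whether worker $k$ is active depends only on $A_k$. Write $N_j=N_j^{\mathcal H}+N_j^\circ$, where $N_j^\circ$ counts the workers outside $\mathcal H$. Each worker is deactivated at most once, so $\sum_jN_j^{\mathcal H}(v_j)\le m_0$. The conditional probability $\pi(\mathbf v)$ of drawing $\mathbf v$ thus satisfies
$$
\pi(\mathbf v)=\prod_{j=1}^K\frac{e^{64\kappa N_j(v_j)}}{\sum_ve^{64\kappa N_j(v)}}
\le e^{64\kappa m_0}\prod_{j=1}^K\frac{e^{64\kappa N_j^\circ(v_j)}}{\sum_ve^{64\kappa N_j^\circ(v)}}
=e^{64\kappa m_0}\pi^\circ(\mathbf v).
$$
Here $\pi^\circ$ is the law of the cover when the workers in $\mathcal H$ approve nothing. It is a deterministic probability distribution. By (A.1),
$$\mathbb E\sum_{\mathbf v\in\mathcal W^K}\pi(\mathbf v)\mathbf 1_{G_{\mathbf v}}\le e^{64\kappa m_0}e^{-78\kappa m_0}.$$
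Together with (A.1)–(A.3), this proves the lemma. ∎

**Lemma A.3.** *Suppose that the master and each worker in $\mathcal H$ hold $n'$ vectors, all i.i.d. with mean $\mu$ and covariance at most $V^2\mathbf I$. Suppose that these workers use $\lceil2560\kappa\rceil$ blocks, or one block under the tail condition of Assumption 3.3. Let the other replies be deterministic. If $n'\ge C\kappa\log^2(e+p/\kappa)$, then verified aggregation satisfies $\|c_0-\mu\|\le R_0$ with probability at least $1-e^{-\kappa}$.*

*Proof.* **Step 1: the covers.** Let $\mathcal C_i=Q_{R_i/19}(B(\mu,\frac{18}{19}R_i))$. By (P3), $|\mathcal C_i|\le e^{4p}$. Also $I\le10m_0\le e^{3m_0}$. Hence there are at most $e^{7\kappa m_0}$ pairs $(i,c)$ with $c\in\mathcal C_i$. We may draw a cover for each such pair in advance without changing the law of the output.

Fix a pair with $\|\mu-c\|\ge0.9R_i$. Choose $v^*\in\mathcal V$ with $\langle v^*,\mu-c\rangle\ge0.85R_i$, and let
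$$\mathcal W=\{v\in\mathcal V:\langle v,\mu-c\rangle<0.75R_i\}.$$
Apply (P1) with $u=320\kappa$. For $C_1$ large, each $k\in\mathcal H$ and each $v$ satisfy $|y_k(v)-\langle v,\mu\rangle|\le R_i/20$, except with probability $e^{-320\kappa}$. Thus Lemma A.2 applies. Outside an event of probability $3e^{-4\kappa}$, the cover of every such pair contains a direction $v$ with $\langle v,\mu-c\rangle\ge0.75R_i$.

**Step 2: the master's estimates.** We have $R_I\ge C_1V\sqrt{(p+\kappa)/n'}$. By (P2), $\|c_I-\mu\|\le\frac{18}{19}R_I$ except with probability $e^{-4\kappa}$.

Group $i$ is independent of the cover used at stage $i$. Its size is at least $\max\{\lceil48i\kappa\rceil,\,n'/(16i^2)\}$. Apply (P1) with $u=6i\kappa$ to the $K$ directions in this cover. Except with probability $Ke^{-6i\kappa}\le e^{-4i\kappa}$, they all satisfy
$$|y^{(i)}(v_j)-\langle v_j,\mu\rangle|\le CVi^{3/2}\sqrt{\kappa/n'}\le R_i/20.$$
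The last inequality holds for large $C_1$ because $i^{3/2}(19/20)^i$ is bounded. The failure probabilities in this step sum to at most $3e^{-4\kappa}$.

**Step 3: induction.** Exclude the failure events above, whose total probability is at most $6e^{-4\kappa}\le e^{-\kappa}$. Suppose that $\|c_i-\mu\|\le\frac{18}{19}R_i$. The rounded point $c$ then lies in $\mathcal C_i$ and satisfies $\|c-\mu\|\le R_i$.

If a direction $v$ is accepted, then $\langle v,\mu-c\rangle\ge0.65R_i$, so
$$\|\mu-c_{i-1}\|^2\le(1-0.65^2)R_i^2\le(0.9R_i)^2.$$
If no direction is accepted, then $\|\mu-c\|<0.9R_i$, since otherwise the direction from Step 1 would pass the test. In both cases $\|c_{i-1}-\mu\|\le0.9R_i=\frac{18}{19}R_{i-1}$. ∎

**Proof of Theorem 3.1.** The parts fit in the holdout because $\sum_tn_t\le n/2$. Fix $t$. Condition on the adversary's randomness, on the master's earlier random choices, and on all data except part $t$ of the holdout and of the workers in $\mathcal H$.

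Since the adversary is blind, this fixes $\theta_t$ and all replies from outside $\mathcal H$. The remaining gradients are i.i.d. with mean $\nabla F(\theta_t)$. By (3.1), Lemma A.3 applies with $n_t$ and $\kappa_t$. Hence $\|h_t-\nabla F(\theta_t)\|\le\Delta_t$ for all $t$, except with probability $\sum_te^{-\kappa_t}\le2e^{-x}$. Lemma A.1 now gives the recursion.

Write $j=T-t$. Then $n_t\ge nj^{-3/2}/16$ and $\kappa_t\le C\kappa j^{1/2}$, so
$$\Delta_t\le CjV\sqrt{\kappa/n}. \tag{A.4}$$
Unrolling the recursion and using $\sum_{j\ge1}j(\delta/\rho)^{j-1}=\rho^2/(\rho-\delta)^2$ proves (3.2). ∎

### A.3 Proofs of Theorems 4.1 and 4.2

Let $\mathcal S_t$ be the projection onto $\Theta$ of $Q_{\varepsilon r_t}(B(\theta^*,r_t))$. This set is deterministic, and $|\mathcal S_t|\le(4/\varepsilon)^p$ by (P3). If $\|\theta_t-\theta^*\|\le r_t$, then $\bar\theta_t\in\mathcal S_t$ and $\|\bar\theta_t-\theta^*\|\le(1+\varepsilon)r_t$. By Lemma A.1 and induction, it suffices to bound the probability of
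$$\{\bar\theta_t\in\mathcal S_t\ \text{ and }\ \|h_t-\nabla F(\bar\theta_t)\|>\Delta_t\}. \tag{A.5}$$

**Proof of Theorem 4.1.** We replace Step 1 of Lemma A.3. The present choice of $\kappa$ gives
$$|\mathcal S_t|\le e^{\kappa_tm_0},\qquad|\mathcal V|^K\le e^{11p/\gamma}\le e^{11\kappa_tm_0}.$$
For each $\theta\in\mathcal S_t$, form the pairs $(i,c)$ of that step with $\mu=\nabla F(\theta)$. The associated events $E$ and $G_{\mathbf v}$ concern only the data of $\mathcal H$. Take a union bound over $\theta$, the pairs, and all $\mathbf v\in\mathcal W^K$. By (A.1), the probability that any of these events occurs is at most $2e^{(1+7+11-78)\kappa_tm_0}$.

Part $t$ of the holdout and the master's current random choices are independent of $\bar\theta_t$ and of all replies. By (A.2), the events $E'$ for the pairs belonging to $\bar\theta_t$ have total probability at most $e^{-4\kappa_t}$. The deterministic implication (A.3) now gives the conclusion of Step 1 whenever $\bar\theta_t\in\mathcal S_t$.

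Steps 2 and 3 are unchanged. Hence (A.5) has probability at most $e^{-\kappa_t}$, and we sum over $t$. The bound on $r_T$ follows from (A.4). ∎

**Proof of Theorem 4.2.** Fix $t$, $\theta\in\mathcal S_t$ and $v\in\mathcal V$, and write $\lambda=\lambda_t$ and $\xi=\xi_t$. Let $f_k$ be the empirical loss of the true sample of worker $k$, whether or not that worker is normal. Put
$$Y_k=\langle v,\nabla f_k(\theta)-\nabla F(\theta)\rangle/\lambda.$$
These variables are i.i.d. with variance at most $s^2=V^2/(n\lambda^2)\le1$.

Let $G$ be centered Gaussian with the same variance as $Y_k$, and let $\phi(u)=\mathbb E\tanh(u-G)$. Then $\phi(0)=0$, and $\phi(u_\varepsilon)\ge1-\varepsilon$ for some $u_\varepsilon$ depending only on $\varepsilon$. Since $\mathbb P(|G|\le1)\ge1/2$, we have $\phi'\ge\frac12\tanh'(u_\varepsilon+1)$ on $[0,u_\varepsilon]$. The hypotheses imply
$$w:=2\alpha+\varepsilon\alpha_t/2+s\sqrt{2\xi/m}+2\xi/m\le1-\varepsilon.$$
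Therefore $\phi(u)=w$ for some $0<u\le C_\varepsilon w$.

Replace the $n$ summands of $Y_k$ by Gaussian variables one at a time. Taylor's formula and $|\tanh'''|\le2$ give
$$|\mathbb E\tanh(u-Y_k)-\phi(u)|\le\frac{1+\sqrt{8/\pi}}3\cdot\frac{SV^3}{n^2\lambda^3}\le\frac{\varepsilon\alpha_t}2.$$
The variables $\tanh(u-Y_k)$ lie in $[-1,1]$ and have variance at most $s^2$. By Bernstein's inequality, their average exceeds $2\alpha$ with probability at least $1-e^{-\xi}$.

Byzantine replies change this average by at most $2\alpha$. So if $\bar\theta_t=\theta$, then $a(v)<\langle v,\nabla F(\theta)\rangle+\lambda u$. The lower bound is symmetric. A union bound over the $2\cdot9^p(4/\varepsilon)^p$ cases costs at most $e^{-x_t}$. On the complementary event, $\bar\theta_t\in\mathcal S_t$ implies
$$\|h_t-\nabla F(\bar\theta_t)\|\le3\lambda u\le C_\varepsilon\big(\lambda\alpha_t+V\sqrt{\xi/(nm)}\big).$$
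By the definition of $\lambda$ and the bound $\xi/m\le1$, the right side is at most $\Delta_t$ for a suitable constant. ∎

### A.4 Proof of Theorem 5.1

**Upper bounds.** Take $f_1(\theta)=\|\theta\|^2/2$, so that Assumption 3.1 holds with $\rho=1$ and $\delta=1/2$. Take $\varepsilon=1/4$, so that $\omega=5/8$.

First let the master work alone. It starts at $0$, takes $T=\lceil\log_2(n/p)\rceil$, and uses the average gradient on part $t$ of its holdout as $h_t$. Then $\mathbb E\|h_t-\nabla F(\theta_t)\|\le\sqrt{p/n_t}$. Lemma A.1 and Markov's inequality give error at most $C\sqrt{p/n}$ with probability $0.99$, against any adversary.

Next suppose that $\alpha\le1/4$ and $m\ge C_2p$, with $C_2$ large. Start from the estimate just constructed and apply Theorem 4.2 with $T=\lceil\log_2m\rceil$ and $x_t=5+2\log(T-t)$. The condition on $m$ holds because $\xi_t\le Cp+2\log T$. We have $\omega^T\le m^{-1/2}$ and
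$$\Delta_t\le C(T-t)\big\{\alpha/\sqrt n+\sqrt{p/(nm)}+(\alpha/n)^{2/3}\big\}.$$
Hence $nr_T^2\lesssim\psi+p/m$.

In the remaining case, $\alpha>1/4$ or $m<C_2p$. Let $\kappa$ be as in Theorem 3.1 for (i) and as in Theorem 4.1 for (ii), with $x=5$. Then $\kappa\lesssim\psi+p/(\gamma m)$ and $\kappa\lesssim\psi+p/(\gamma^2m)$, respectively. If $\kappa\ge p$, the master's own estimate suffices. Otherwise use Option I with $\theta_0=0$, $r_0=1$ and $T=\lceil\log_2(n/\kappa)\rceil$. Condition (3.1) holds because $n/\kappa\ge Cp/\kappa\ge C$. The resulting error is at most $C\sqrt{\kappa/n}$.

**Setting for the lower bounds.** Take $g=0$ and $\ell(\theta;z)=\|\theta-z\|^2/2$, so that $\theta^*=\mu:=\mathbb Ez$ whenever $\mu\in\Theta$. Unless stated otherwise, $z\sim N(\mu,\sigma^2\mathbf I)$ with $\sigma=1/2$, which is admissible. Each Byzantine worker will follow the protocol on a fabricated sample, which is identically zero unless specified. We may randomize $\mu$ and the Byzantine set, since the worst case is at least the average.

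We use one elementary fact. Let $\mu$ be uniform on the cube $\{\pm a\}^k\times\{0\}^{p-k}$, where $a=\sigma/(10\sqrt{N})$. Then every estimator $\tilde\mu$ based on $N$ observations satisfies
$$\mathbb P\big(\|\tilde\mu-\mu\|\ge a\sqrt k/2\big)\ge0.28. \tag{A.6}$$
Indeed, each sign is guessed wrongly with probability at least $\Phi(-0.1)\ge0.46$, where $\Phi$ is the standard normal distribution function. So at least a quarter of the signs are wrong with probability at least $(0.46-0.25)/0.75$. All cubes used below lie in $\Theta$ because $n\ge p$.

**Lower bound in (i).** We combine three attacks.

*The term $p/(\gamma m)$.* Make a fixed set of $\alpha m$ workers Byzantine. Apply (A.6) with $k=p$ and $N=(m_0+1)n$. This gives $n\mathcal R^2\gtrsim p/m_0$.

*The term $\log(e/\gamma)$.* Suppose that $\gamma\le1/2$. Put $k=\min\{p,\lfloor\log_2(1/\gamma)\rfloor\}$ and $N=n$. Assign a separate group of $m_0$ workers to each of the $2^k$ vertices of the cube. The group of the true vertex is normal, and every other group simulates data from its own vertex. The workers' samples are then independent of $\mu$. By (A.6), $n\mathcal R^2\gtrsim\min\{p,\log(e/\gamma)\}$.

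*The terms $\alpha^2$ and $\alpha^{4/3}n^{-1/3}$.* Let $\alpha>0$. We use the two-point argument of Chen et al. (2018) and Yin et al. (2018). Let $P_0,P_1$ be the laws of $n$ observations from two admissible distributions, at total variation distance $\tau\le\alpha/10$.

Under $P_i$, make each worker Byzantine independently with probability $\tau/(1+\tau)$, and give it a sample from $(P_{1-i}-P_i)_+/\tau$. Each worker's sample then has law $\max(P_0,P_1)/(1+\tau)$ under both hypotheses. Cancel the attack if more than $\alpha m$ workers are selected, which has probability at most $0.1$. Including the master's sample, the two experiments are within total variation distance $0.3$. Under one of them, the error is therefore at least half the distance between the means with probability at least $0.35$.

Apply this to two Gaussians whose means differ by $\alpha/(10\sqrt n)$, using Pinsker's inequality. Apply it also to the point mass at $0$ and the law that puts mass $\beta=\alpha/(10n)$ at $\beta^{-1/3}e_1$ and the rest at $0$. The latter has absolute third central moment at most $1$ and mean $\beta^{2/3}e_1$. We obtain $n\mathcal R^2\gtrsim\alpha^2+\alpha^{4/3}n^{-1/3}$.

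Since $\log(e/\gamma)\le2$ when $\gamma>1/2$, the three bounds prove (i).

**Lower bound in (ii).** By (i), it suffices to prove $n\mathcal R^2\gtrsim p/(\gamma^2m)$ when $q:=\lfloor1/(2\gamma)\rfloor\ge101$ and $p\ge\gamma^2m$. In particular, $p\to\infty$ as $m\to\infty$. Fix
$$d=\lceil\exp\{4(1+q^2\zeta)\}\rceil.$$
For $m\ge q^d$, put $s=\lfloor m/q^d\rfloor$ and $m'=sq^d\in[m/2,m]$. Label $m'$ of the workers by the elements $a$ of $\{1,\dots,q\}^d\times\{1,\dots,s\}$. For $i\le d$, let $\mathcal H_i=\{a:a_i=1\}$. Each of these sets has size $m_1=m'/q\ge m_0$.

*A covariance matrix.* Let $\mathbf J_k$ be the $k\times k$ matrix of ones, and define
$$P=\Big(\frac{\mathbf J_q-\mathbf I_q}{q-1}\Big)^{\otimes d}\otimes\frac{\mathbf J_s}s,\qquad\Sigma=\mathbf I+(q-1)^2\Big(\frac{\mathbf J_{m'}}{m'}-P\Big).$$
The matrix $P$ has eigenvalue $1$ on constant vectors. On their orthogonal complement, each eigenvalue is $0$ or $(-1/(q-1))^j$ with $j\ge1$, and so is at most $(q-1)^{-2}$. Hence $\Sigma\succeq0$. We need two further properties.

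First, $P$ vanishes on $\mathcal H_i\times\mathcal H_i$. The corresponding block of $\Sigma$ is therefore $\mathbf I+\tau^2\mathbf J_{m_1}$, where $\tau^2=(q-1)^2/m'$.

Second, for $i\ne j$, the vector $u=\mathbf 1_{\mathcal H_i}-\mathbf 1_{\mathcal H_j}$ satisfies $Pu=-u/(q-1)$. Hence $\Sigma u=qu$, and
$$u^\top\Sigma u=2(q-1)m_1. \tag{A.7}$$

*The attack.* Measure vectors in units of $\sigma/\sqrt n$. Draw $\mu\sim N(0,\tau^2\mathbf I_p)$ and, independently, $\iota$ uniform on $\{1,\dots,d\}$. Let $\mathcal H_\iota$ be the set of normal workers.

By the first property, their sample means $(X_a)_{a\in\mathcal H_\iota}$ have, given $\iota$, exactly the corresponding marginal law of $N(0,\Sigma\otimes\mathbf I_p)$. The informed adversary reads these means and draws the other $X_a$ from the conditional law under $N(0,\Sigma\otimes\mathbf I_p)$. It turns each of them into a sample by adding the centered residuals of an independent Gaussian sample.

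The array $X=(X_a)$ now has law $N(0,\Sigma\otimes\mathbf I_p)$ whatever the value of $\iota$. Gaussian residuals are independent of the sample mean, and their law does not depend on $\mu$. The output $\tilde\mu$ is therefore a randomized function of $X$ and the master's sample mean $X_0$.

*The normal set cannot be identified.* Given $(X,\iota)$, the vector $\mu$ is Gaussian with a mean $\nu$ and a deterministic covariance $\tau_1^2\mathbf I_p$. By Jensen's inequality, $\mathbb E\|\nu\|^2\le p\tau^2$. The conditional law of $X_0$ is $N(\nu,(1+\tau_1^2)\mathbf I_p)$. Comparing it with $N(0,(1+\tau_1^2)\mathbf I_p)$ bounds the mutual information:
$$\mathrm I(\iota;X,X_0)=\mathrm I(\iota;X_0\mid X)\le p\tau^2/2\le q^2\zeta.$$
By Fano's inequality, any guess of $\iota$ is correct with probability at most $(q^2\zeta+\log2)/\log d\le1/4$.

*An accurate estimator would identify it.* Let $\bar X_i$ be the average of the $X_a$ over $\mathcal H_i$, and put $D=\sqrt{p(q-1)/m_1}$. By (A.7), $\bar X_i-\bar X_j\sim N(0,2(q-1)\mathbf I_p/m_1)$ for $i\ne j$. Also $\bar X_\iota-\mu\sim N(0,\mathbf I_p/m_1)$. Since $d$ is fixed and $p\to\infty$, with probability $1-o(1)$ we have
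$$\min_{i\ne j}\|\bar X_i-\bar X_j\|\ge D,\qquad\|\bar X_\iota-\mu\|\le2\sqrt{p/m_1}\le D/5.$$
On this event, $\|\tilde\mu-\mu\|\le D/4$ implies that $\bar X_\iota$ is the average closest to $\tilde\mu$. Thus the error exceeds $D/4$ with probability at least $3/4-o(1)$.

In the original units, $\mu\in\Theta$ with probability $1-o(1)$, because $n\ge p$ and $\tau\to0$. All the $o(1)$ terms are uniform over the permitted $n$ and $p$. Since $D^2\ge pq(q-1)/m\gtrsim p/(\gamma^2m)$, part (ii) follows.

**Lower bound in (iii).** Draw $\mu$ from the cube with $k=p$ and $N=n$. The adversary reads the master's sample $Z$ and draws $\mu'$ from the conditional law of $\mu$ given $Z$, using fresh randomness. Then $(Z,\mu,\mu')$ and $(Z,\mu',\mu)$ have the same law. Applying (A.6) to the estimator $\mu'$ gives $\|\mu-\mu'\|\ge a\sqrt p/2$ with probability at least $0.28$.

Since $\alpha\ge1/2$, there are two disjoint groups of $m_0$ workers. A fair coin decides which group is normal, and the other group simulates data with mean $\mu'$. By the symmetry above, the coin is independent of the collection consisting of $Z$, the two groups' population means, and their samples. Given this collection, the error is at least $\|\mu-\mu'\|/2$ with probability at least $1/2$. Hence the error is at least $a\sqrt p/4$ with probability at least $0.14>0.1$, and $n\mathcal R^2\gtrsim p$. ∎
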